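# Distance Exploration and the Minimax Price of Few Batches and an Unknown Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian optimization method that fills its batches by geometric distance gives up two things: feedback between evaluations, and knowledge of the kernel. We determine what each is worth for worst-case expected simple regret on the $d$-dimensional cube, under Gaussian noise of known variance $\sigma^2$. Every stationary kernel with a radially nonincreasing spectral density has an explicit resolution $m$ at accuracy $\varepsilon$. For small $\varepsilon\le\sigma$, optimizing over its unit ball in $T$ batches takes $(\sigma/\varepsilon)^2m^d\log^{(T)}m$ evaluations, where $\log^{(T)}$ is the $T$-fold logarithm. If one algorithm with $T\ge2$ batches must serve a finite family of such kernels, exactly one further condition appears, a Kraft inequality. These results are tight up to factors, in budget and accuracy, that depend only on $d$.

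For Matérn kernels whose smoothness $\nu$ is known only to lie in an interval, the optimal regret after $N$ evaluations has order $(\log\log N/N)^{\nu/(2\nu+d)}$. A kernel-free algorithm attains it in two batches, the first chosen by distance exploration in angular coordinates. No fully sequential algorithm improves on this order, except on a set of $\nu$ of vanishing measure.

## 1 Introduction

Bayesian optimization (BO) searches for the maximum of a noisy black-box function by fitting a Gaussian process (GP) to past evaluations. Its guarantees usually assume that the kernel is known and that each result arrives before the next experiment is chosen.

Parallel experiments remove the second assumption, and the first is seldom true. Nguyen et al. [19] proposed UCB-DE, in which one point of each batch comes from the GP. The others come from *distance exploration* (DE), which repeatedly picks the location farthest from all earlier ones. DE consults neither the kernel nor the observed values. This raises a basic question: how much of an optimizer can be replaced by geometry without losing performance?

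**Related work.** BUCB [7] and UCB-PE [5] fill batches using the GP variance. For a known kernel, variance sampling without feedback [22] matches the Matérn and squared exponential (SE) simple regret lower bounds of [20] up to logarithmic factors. See [23] for Hölder classes, and [12] for a sharper SE lower bound on the sphere. Ma and Scarlett [18] determine the sequential cumulative regret of general kernels up to logarithms, and remove the logarithms for several kernels. The batch complexity of cumulative regret is studied in [15, 17]. For worst-case simple regret, the whole value of feedback lies inside the logarithmic factors, so measuring it requires bounds that are tight up to constants.

For unknown smoothness, the simple regret guarantees we know of lose a power of $\log N$ [3, 11, 16]. The same is true of maximizing an adaptive sup-norm estimator [14]. We know of no earlier lower bound showing that a sequential optimizer must lose an unbounded factor in this setting.

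Several ideas used below are borrowed. Elimination with geometric budgets comes from [9]. The iterated-logarithm trade-off for finitely many independent arms is due to Agarwal et al. [1]; see also [13]. Kraft weights are standard in model selection [2]. A $\log\log$ price appears in nonsequential adaptive testing [21], whose mixture over scales we use, and for a different reason in convex optimization [4]. Angular distance is the natural metric for polynomials on a cube [6, 8].

**Contribution.**

- We give an algorithm that follows DE with replication, and prove an oracle inequality for every continuous objective (Theorem 3).
- We characterize the budget needed for any finite family of kernels with radially nonincreasing spectra, at small accuracies below the noise level (Theorem 4).
- In the same regime, we show that allowing only one model-driven point in each batch of size $B$, as UCB-DE does, costs a factor $\log\min(B,m)$ (Theorem 5).
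- For unknown Matérn smoothness, we show that two batches are necessary and sufficient to match the best sequential rate (Corollary 6).

The main new tool is Lemma 9. It stops a sequential algorithm when the maximal function of its own design becomes large. Until then, the evidence it has gathered at different scales is nearly uncorrelated.

## 2 Distance Exploration for Minimax Batch Optimization

We state the results here and prove them in the supplement.

Let $\mathcal X=[-1,1]^d$. An evaluation at $x$ returns $f(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$ is known. A *$T$-batch algorithm* $\mathcal A$ makes at most $N$ evaluations in at most $T$ batches and then recommends a point $\hat x$. The size and locations of a batch may depend on earlier batches and on internal randomness. The fully sequential case is $T=N$. Write

$$r(\mathcal A,f)=\mathbb E\big[\max_{\mathcal X}f-f(\hat x)\big],\qquad r(\mathcal A,k)=\sup_{\|f\|_k\le1}r(\mathcal A,f),$$

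where $\|\cdot\|_k$ is the norm of the reproducing kernel Hilbert space of $k$.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$ and may change between occurrences. Put $\log^{(0)}u=u$ and $\log^{(t+1)}u=\max\{1,\log(\log^{(t)}u)\}$. Induction on $t$ gives

$$\log^{(t)}(Du)\le D\log^{(t)}u\qquad(D,u\ge1).\tag{1}$$

### 2.1 Angular distance for exploration

Write $x=\cos\theta$ coordinatewise, with $\theta\in[0,\pi]^d$. We apply the DE rule in these coordinates, from any starting point and with any tie-breaking:

$$\theta_{i+1}\in\arg\max_{\theta\in[0,\pi]^d}\ \min_{l\le i}\|\theta-\theta_l\|.\tag{2}$$

Let $\mathcal P_m$ be the polynomials of degree at most $m$ in each variable, and let $E_m(f)=\inf_{p\in\mathcal P_m}\sup_{\mathcal X}|f-p|$. Divide $[0,\pi]^d$ into $m^d$ equal closed cubes, and call their images in $\mathcal X$ the *$m$-cells*. Recall the sub-Gaussian norm $\|Z\|_{\psi_2}=\inf\{s>0:\mathbb Ee^{Z^2/s^2}\le2\}$.

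**Lemma 1.** *Evaluate a continuous $f$ at the first $\lfloor N/2\rfloor$ points of (2). There is $c_0=c_0(d)>0$ such that, whenever $m^d\le c_0N$, a linear estimator $\hat f_m\in\mathcal P_{2m}$ satisfies, on every $m$-cell $Q$,*

$$\sup_Q|\hat f_m-f|\le CE_m(f)+Z_Q,\qquad\|Z_Q\|_{\psi_2}\le C\sigma\sqrt{m^d/N}.$$

*The estimator does not depend on any kernel.*

### 2.2 Connection to GP Kernels

Let $\mathcal K$ be the class of kernels $k(x,x')=\int e^{i\omega\cdot(x-x')}S(\omega)\,d\omega$, where $S$ is a probability density and a nonincreasing function of $\|\omega\|$. It contains the SE, Matérn, rational quadratic and powered exponential kernels at all length scales, since these are scale mixtures of Gaussians. Define

$$e_k(m)^2=\int\min\{1,\|\omega\|/m\}^{2m}S(\omega)\,d\omega,\qquad m_k(\varepsilon)=\min\{m\in\mathbb N:e_k(m)\le\varepsilon\}.$$

The positive sequence $e_k(m)$ decreases to zero. We call $m_k(\varepsilon)$ the *resolution* of $k$ at accuracy $\varepsilon$. It tends to infinity as $\varepsilon\to0$.

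An *$m$-needle* is a continuous function $g$ with $g(0)=1$ and

$$0\le g(x)\le G_m(x):=\min\{1,(m\|x\|_\infty)^{-2d}\}\qquad\text{for }x\in[-2,2]^d.$$

**Lemma 2.** *Let $k\in\mathcal K$ and $m\in\mathbb N$.*

*(a) If $\|f\|_k\le1$, then $E_{3dm}(f)\le e_k(m)$.*

*(b) There is an $m$-needle $g$ with $\|g(\cdot-z)\|_k\le C/e_k(24d^3m)$ for all $z\in\mathcal X$.*

### 2.3 Convergence Analysis

The algorithm shares one DE batch among all scales $j\ge1$ with $M_j:=2^{jd}\le c_0N$. We call these scales *admissible*. It takes weights $w_j\ge1/(4j^2)$ with $\sum_jw_j\le1$.

Let $T_j$ be the smaller of $T$ and the first $t\ge2$ with $\log^{(t)}2^j=1$. For $1\le t<T_j$, put

$$q_{j,t}=\left\lceil\frac{w_jM_j}{8^t\log^{(T_j-t)}2^j}\right\rceil,\qquad n_{j,t}=\left\lfloor\frac{w_jN}{2^{t+1}q_{j,t}}\right\rfloor.$$

We take $c_0$ small enough that every $n_{j,t}\ge1$; see Section C.

---

**Algorithm 1** Distance Exploration with Replication

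**Input:** budget $N$, number of batches $T\ge2$, noise level $\sigma$, weights $(w_j)$.

1. In batch 1, evaluate the first $\lfloor N/2\rfloor$ points of (2).
2. For each admissible $j$, take a maximizer of $\hat f_{2^j}$ in every $2^j$-cell. List $j$ consists of the $q_{j,1}$ maximizers with the largest estimates.
3. For $t=1,\dots,T-1$, form batch $t+1$ from all lists with $t<T_j$:
   - Evaluate each entry of list $j$ afresh $n_{j,t}$ times, and compute its mean $\bar y$.
   - If $t+1<T_j$, keep the $q_{j,t+1}$ entries with the largest means.
   - If $t+1=T_j$, give each entry the score $\bar y-2\sigma\sqrt{(\log M_j)/n_{j,t}}$.

**Output:** the entry with the largest score over all lists.

---

Batch $t$ has at most $N/2^t$ points, so the budget is respected.

**Theorem 3.** *For every continuous $f$ and every admissible $j$, Algorithm 1 satisfies*

$$r(\mathcal A,f)\le C\left[E_{2^j}(f)+\sigma\sqrt{\frac{2^{jd}\big(\log^{(T)}2^j+\log(1/w_j)\big)}{N}}\right].$$

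*In particular, with $T=2$ and $w_j=1/(4j^2)$,*

$$r(\mathcal A,f)\le C\min_{m=2^j,\ j\text{ admissible}}\left[E_m(f)+\sigma\sqrt{\frac{m^d\log^{(2)}m}{N}}\right].\tag{3}$$

The two-batch version uses no kernel, length scale, smoothness or norm bound.

### 2.4 Sample Complexity

Consider a finite family of pairs $(k_i,\varepsilon_i)$. We want one algorithm to reach accuracy of order $\varepsilon_i$ on the unit ball of $k_i$, for every $i$.

Let $J$ be the set of $j$ such that some resolution $m_{k_i}(\varepsilon_i)$ lies in $(2^{j-1},2^j]$. For $j\in J$, let $\delta_j$ be the smallest corresponding $\varepsilon_i$, and put $H_j=\sigma^22^{jd}/\delta_j^2$. Define $N_T^*$ as the least real number $n$ satisfying

$$\frac n{H_j}\ge\log^{(T)}2^j\quad\text{for all }j\in J,\qquad\text{and}\qquad\sum_{j\in J}e^{-n/H_j}\le1.\tag{4}$$

**Theorem 4.** *There are $c,C,m_0>0$, depending only on $d$, with the following property. Suppose $k_i\in\mathcal K$, $0<\varepsilon_i\le\sigma$ and $m_{k_i}(\varepsilon_i)\ge m_0$ for all $i$. Let $T\ge2$, or let $T=1$ and the family be a single pair.*

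*(a) If $N\ge CN_T^*$, some $T$-batch algorithm whose first batch is given by (2) has $r(\mathcal A,k_i)\le C\varepsilon_i$ for all $i$.*

*(b) If any $T$-batch algorithm has $r(\mathcal A,k_i)\le c\varepsilon_i$ for all $i$, then $N\ge cN_T^*$.*

For one kernel with resolution $m$, the budget has order

$$(\sigma/\varepsilon)^2\,m^d\,\log^{(T)}m.\tag{5}$$

Thus $\log^*m$ batches match fully sequential optimization, where $\log^*m$ is the first $t$ with $\log^{(t)}m=1$.

The first condition in (4) is the price of limited feedback. The second is the price of not knowing the kernel, and it does not involve $T$. For example, it multiplies the sequential budget by $\log|J|$ when all $H_j$ are equal and $|J|\ge3$.

If every batch has size $B$, the lower bound applies with $N=TB$, and Algorithm 1 can be run with $N=2B$. For fixed $T$, the same orders therefore hold for equal batches.

### 2.5 Connection to UCB-DE

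Say that an algorithm has the *UCB-DE layout* if it runs $N/B$ batches of size $B\ge2$ as follows. The first point of each batch is chosen by an arbitrary rule. Each remaining point is a farthest point from all earlier locations. The distance is either Euclidean throughout, as in [19], or angular throughout. The final recommendation is arbitrary.

**Theorem 5.** *Let $k\in\mathcal K$, $0<\varepsilon\le\sigma$ and $m=m_k(\varepsilon)\ge m_0$. Put*

$$N_B=(\sigma/\varepsilon)^2\,m^d\,\log^{(1)}\min(B,m).$$

*Every algorithm with the UCB-DE layout and $r(\mathcal A,k)\le c\varepsilon$ has $N\ge cN_B$. Conversely, if $N\ge CN_B$ is a multiple of $B$, some algorithm with this layout and the angular distance has $r(\mathcal A,k)\le C\varepsilon$.*

So this layout loses exactly a factor of order $\log\min(B,m)$ in budget against sequential optimization. No choice of acquisition function for the first point removes the loss.

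## 3 Rates for Standard Kernels

**Known kernel.** Table 1 inverts (5).

Table 1: Order of the minimax simple regret with $T\ge1$ batches, for large $N$. Constants depend on $d$, $\sigma$ and the kernel, but not on $T$.

| Kernel | Resolution $m_k(\varepsilon)$ | Minimax regret |
|---|---|---|
| Matérn, smoothness $\nu$ | $\varepsilon^{-1/\nu}$ | $\big(\log^{(T)}N/N\big)^{\nu/(2\nu+d)}$ |
| Rational quadratic | $\log(1/\varepsilon)$ | $\sqrt{(\log N)^d\,\log^{(T+1)}N/N}$ |
| Squared exponential | $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ | $\sqrt{(\log N/\log\log N)^d\,\log^{(T+1)}N/N}$ |

**Unknown smoothness.** Let $k_\nu$ be the Matérn kernel with smoothness $\nu$ and a fixed length scale. Put $\rho_N(\nu)=(\log\log N/N)^{\nu/(2\nu+d)}$.

**Corollary 6.** *Fix $0<\nu_1<\nu_2$. The following hold for all large $N$, with constants depending on $d,\sigma,\nu_1,\nu_2$ and the length scale.*

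*(a) The kernel-free two-batch algorithm has $r(\mathcal A,k_\nu)\le C\rho_N(\nu)$ for every $\nu\in[\nu_1,\nu_2]$.*

*(b) Every algorithm, including a fully sequential one, has $r(\mathcal A,k_\nu)\ge c\rho_N(\nu)$ for all $\nu\in[\nu_1,\nu_2]$ outside a set of Lebesgue measure at most $C/\sqrt{\log N}$.*

By Table 1, one batch cannot attain this rate even when $\nu$ is known. A third batch improves the rate when $\nu$ is known, but not uniformly over an interval of $\nu$. Part (b) applies in particular to methods that learn the kernel by marginal likelihood or through a hyperprior.

**Scope.** These are worst-case statements, and sequential methods can be much faster on particular objectives. Our constants grow at least exponentially in $d$. We make no claim about running time, and Theorems 4 and 5 do not cover $\varepsilon>\sigma$.

## Supplement

### A Proof of Lemma 1

We work in angular coordinates, where $\mathcal P_m$ consists of cosine polynomials. Operator norms refer to the sup norm.

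**The design.** Let $n=\lfloor N/2\rfloor$, and let $h$ be the covering radius of $\theta_1,\dots,\theta_n$. Covering radii decrease along (2), so these points are pairwise at least $h$ apart [10]. Comparing volumes gives $h\le Cn^{-1/d}$.

Every subcube of side at least $3h$ has a design point in its interior. By subdivision, a subcube of side $s\ge Cn^{-1/d}$ contains at least $cns^d$ design points.

**Reconstruction from a grid.** Let $\Lambda=\{\pi(i-\tfrac12)/(2m):1\le i\le2m\}$. The set $\pm\Lambda$ consists of $4m$ equally spaced points on the circle. Let $F_q(t)=\sum_{|l|<q}(1-|l|/q)e^{ilt}\ge0$ be the Fejér kernel. In one dimension, define the discrete de la Vallée Poussin operator

$$(Vu)(\theta)=\frac1{4m}\sum_{\gamma\in\pm\Lambda}u(|\gamma|)\,(2F_{2m}-F_m)(\theta-\gamma).$$

The Fourier coefficients of $2F_{2m}-F_m$ equal one for $|l|\le m$, and the quadrature is exact in degrees below $4m$. Hence $V$ maps into $\mathcal P_{2m}$, has norm at most 3, and recovers every member of $\mathcal P_m$ from its grid values. Its tensor power on $\Lambda^d$, also written $V$, has the same properties with norm at most $3^d$.

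**Reconstruction from the design.** Put $\alpha=1/(2d\,3^d)$. Around each $\gamma\in\Lambda^d$, take the cube of side $\alpha/m$. These cubes are disjoint and lie in $[0,\pi]^d$. If $c_0$ is small, each contains at least $cN/m^d$ design points.

Let $A$ average over the design points in each cube, and let $R$ evaluate at the centers. Bernstein's inequality gives $\|(A-R)p\|_\infty\le d\alpha\|p\|_\infty$ for $p\in\mathcal P_{2m}$. Thus $V(A-R)$ has norm at most $1/2$ on $\mathcal P_{2m}$, and

$$U=\big(I+V(A-R)\big)^{-1}V$$

has norm at most $2\cdot3^d$. For $p\in\mathcal P_m$ we have $(I+V(A-R))p=VAp$, so $UAp=p$.

Define $\hat f_m=UAy$, where $y$ is the vector of observations. Its bias is at most $(1+2\cdot3^d)E_m(f)$.

**The noise.** The random part $\xi$ of $\hat f_m$ is $U$ applied to independent centered Gaussians of variance at most $C\sigma^2m^d/N$. For $\beta\in\{0,1\}^d$, Bernstein's inequality bounds the $\ell_1$ norm of the coefficients of $u\mapsto\partial^\beta(Uu)(\theta)$ by $Cm^{|\beta|}$. Their $\ell_2$ norm is no larger, so

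$$\|\partial^\beta\xi(\theta)\|_{\psi_2}\le Cm^{|\beta|}\sigma\sqrt{m^d/N}.$$

On an interval $I$, we have $\sup_I|u|\le|I|^{-1}\int_I|u|+\int_I|u'|$. Applying this in each coordinate gives

$$Z_Q:=\sup_Q|\xi|\le\sum_{\beta\in\{0,1\}^d}(\pi/m)^{|\beta|}\frac1{|Q|}\int_Q|\partial^\beta\xi|.$$

The triangle inequality for $\|\cdot\|_{\psi_2}$ completes the proof. ∎

### B Proof of Lemma 2

**(a)** Write $f(x)=\int e^{i\omega\cdot x}u(\omega)S(\omega)\,d\omega$ with $\int|u|^2S\le1$, and let $n=3dm$. For $\|\omega\|\le m$, replace $e^{i\omega\cdot x}$ by its Taylor polynomial of degree $n-1$. On $\mathcal X$ the error is at most

$$(\sqrt d\,\|\omega\|)^n/n!\le(e\sqrt d\,\|\omega\|/n)^n\le(\|\omega\|/m)^m.$$

For $\|\omega\|>m$, replace it by zero. Taking the real part and applying Cauchy–Schwarz proves (a).

**(b)** We first construct band-limited needles in one variable. Let $n=4dm$, and let $\mathsf T_{n+1}$ be the Chebyshev polynomial of odd degree $n+1$. Put

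$$P(u)=\frac{\mathsf T_{n+1}(u)}{(n+1)u}.$$

On $[-1,1]$ we have $|\mathsf T_{n+1}(u)|=|\sin((n+1)\arcsin u)|$. Hence $|P(0)|=1$ and $|P(u)|\le\min\{1,1/(n|u|)\}$ there. The polynomial $P$ has degree $n$. By the Chebyshev recurrence, the absolute values of its coefficients sum to at most $3^{n+1}/(n+1)\le3^n$.

For $b>0$, put $\beta=b/(4dn)$ and $\operatorname{sinc}t=(\sin t)/t$. Define

$$\varphi_b(t)=\operatorname{sinc}\!\Big(\frac{bt}{4d}\Big)^{2d}\times\begin{cases}1,&b\ge n,\\[2pt] P\big(\sin(\beta t)/(2\beta)\big)^{2d},&b<n.\end{cases}$$

Then $\varphi_b(0)=1$, and $0\le\varphi_b(t)\le\min\{1,(m|t|)^{-2d}\}$ for $|t|\le2$. For $b\ge n$ this follows from the first factor. For $b<n$ it follows from the second, because $|t|/\pi\le|\sin(\beta t)|/(2\beta)\le1$ on this interval.

Each factor has spectrum in $[-b/2,b/2]$, so $\varphi_b$ has spectrum in $[-b,b]$. For $b<n$, the second factor is at most $(6dn/b)^{2dn}$ on all of $\mathbb R$. Therefore

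$$\|\varphi_b\|_{L^2(\mathbb R)}\le Cb^{-1/2}\max\{1,6dn/b\}^{2dn}.$$

Let $\kappa_s$ be the kernel whose spectral density is uniform on the ball $\mathbb B_s$ of radius $s$. A function with spectrum in $\mathbb B_s$ has squared $\kappa_s$-norm $(2\pi)^{-d}|\mathbb B_s|$ times its squared $L^2$ norm. Put $m'=24d^3m$. Then $g_s(x)=\prod_i\varphi_{s/\sqrt d}(x_i)$ is an $m$-needle with

$$\|g_s\|_{\kappa_s}\le C\max\{1,6d^{3/2}n/s\}^{2d^2n}\le C/v(s),\qquad v(s)=\min\{1,s/m'\}^{m'}.$$

Since $S$ is radially nonincreasing, the layer-cake formula gives $k=\int\kappa_s\,\eta(ds)$ for a probability measure $\eta$ on $(0,\infty)$. Set $W=\int v^2d\eta$. Since $\|\omega\|\le s$ on $\mathbb B_s$, we have $W\ge e_k(m')^2$.

The average $g=W^{-1}\int v(s)^2g_s\,\eta(ds)$ is again an $m$-needle. Take any points $x_i\in\mathbb R^d$ and real coefficients $\lambda_i$, and let $K_s$ and $K$ be the Gram matrices of $\kappa_s$ and $k$. Then

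$$\Big|\sum_i\lambda_ig(x_i)\Big|\le\frac CW\int v(s)\,(\lambda^\top K_s\lambda)^{1/2}\,\eta(ds)\le\frac C{\sqrt W}(\lambda^\top K\lambda)^{1/2}.$$

Thus $\|g\|_k\le C/e_k(m')$ on $\mathbb R^d$. Translation preserves this norm, and restriction to $\mathcal X$ does not increase it. ∎

### C Proof of Theorem 3

The next lemma needs no independence between the errors. This lets all scales share the first batch.

**Lemma 7.** *Let $Q_1,\dots,Q_K$ be fixed compact sets. Suppose continuous estimates $\hat f_i$ satisfy $\sup_{Q_i}|\hat f_i-f|\le b+Z_i$, with $Z_i\ge0$ and $\|Z_i\|_{\psi_2}\le s$. Let $x_i$ maximize $\hat f_i$ on $Q_i$, and let $I$ contain the $q$ indices with the largest values $\hat f_i(x_i)$. Then*

$$\mathbb E\Big[\max_{\cup_iQ_i}f-\max_{i\in I}f(x_i)\Big]\le2b+3s\sqrt{\log(2K/q)}.$$

*Proof.* Fix an index $*$ such that $Q_*$ contains a maximizer of $f$ over the union. If $*\in I$, the loss is at most $2b+2Z_*$. Otherwise, every $i\in I$ has $\hat f_i(x_i)\ge\hat f_*(x_*)$, and the loss is at most $2b+Z_*+\min_{i\in I}Z_i$.

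We have $q\exp(\min_{i\in I}Z_i^2/s^2)\le\sum_{i\le K}\exp(Z_i^2/s^2)$. Jensen's inequality therefore gives $\mathbb E\min_{i\in I}Z_i\le s\sqrt{\log(2K/q)}$. It also gives $\mathbb EZ_*\le s\sqrt{\log2}$. ∎

Fix an admissible $j$, and write $\ell_t=\log^{(t)}2^j$ and $\zeta_j=\sigma\sqrt{M_j/N}$.

**Rounding.** Since $\ell_1\le j$ and $\ell_{t+1}\le\max\{1,\ell_t/2\}$, we have $T_j\le2+\log_2j$. For $1\le t<T_j$, it follows that

$$\frac{w_jM_j}{8^t\ell_{T_j-t}}\ge\frac{w_j2^j}{8j^4}\ge c.\tag{6}$$

This is the only use of the lower bound on $w_j$. By (6), rounding up changes $q_{j,t}$ by at most a constant factor. For small $c_0$ we then have $n_{j,t}\ge1$, and

$$s_{j,t}^2:=\sigma^2/n_{j,t}\le C\,4^{-t}\zeta_j^2/\ell_{T_j-t}.\tag{7}$$

**The first selection.** We have $M_j/q_{j,1}\le8\ell_{T_j-1}/w_j$ and $\ell_{T_j}=\ell_T$. By Lemmas 1 and 7, the expected gap between $\max f$ and the best true value on list $j$ is at most

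$$CE_{2^j}(f)+C\zeta_j\sqrt{\ell_T+\log(1/w_j)}.$$

**Later selections.** For $t+1<T_j$ we have $q_{j,t}/q_{j,t+1}\le C\ell_{T_j-t-1}$, so $\log(2q_{j,t}/q_{j,t+1})\le C\ell_{T_j-t}$. Condition on the past and apply Lemma 7 to single points, with $b=0$. By (7), this selection lowers the best true value on the list by at most $C2^{-t}\zeta_j$ in expectation. These losses sum to at most $C\zeta_j$.

**The recommendation.** Let $s_l=s_{l,T_l-1}$. Let $\Delta$ be the positive part of the largest excess of a score over the corresponding true value, taken over all lists. A standard Gaussian $Z$ satisfies $\mathbb E(Z-u)_+\le e^{-u^2/2}$ for $u\ge0$. Together with (7), this gives

$$\mathbb E\Delta\le\sum_lM_l\,s_l\,M_l^{-2}\le\frac{C\sigma}{\sqrt N}\sum_lM_l^{-1/2}\le C\zeta_j.$$

Let $x^\circ$ have the best true value among the scored entries of list $j$. It is determined before its final evaluations. Its expected score is therefore $\mathbb Ef(x^\circ)-2s_j\sqrt{\log M_j}$, which is at least $\mathbb Ef(x^\circ)-C\zeta_j$ by (7).

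Finally, $f(\hat x)\ge\operatorname{score}(\hat x)-\Delta\ge\operatorname{score}(x^\circ)-\Delta$. Adding the losses proves the first claim. Inequality (3) follows from $\log(4j^2)\le C\log^{(2)}2^j$. ∎

### D Two Lower Bounds for Finding Needles

Let $g$ be an $m$-needle with $m\ge16$, and let $h>0$. Say that an algorithm *finds* $(g,h)$ if $r(\mathcal A,hg(\cdot-z))\le h/4$ for every $z\in\mathcal X$. Define the *strength*

$$a=\frac{Nh^2}{\sigma^2m^d}.$$

A recommendation with $\|\hat x-z\|_\infty>2/m$ loses at least $3h/4$. Hence an algorithm that finds $(g,h)$ satisfies, for every $z$,

$$\mathbb P\big(\|\hat x-z\|_\infty\le2/m\big)\ge2/3.\tag{8}$$

We also need an integral estimate. Suppose a measure $\mu$ gives mass at most $\alpha+\beta s^d$ to $\{x:\|x-z\|_\infty\le s\}$ for every $s>0$. The layer-cake formula gives

$$\int G_m(x-z)\,\mu(dx)\le\int_0^1\big(\alpha+\beta m^{-d}u^{-1/2}\big)\,du=\alpha+2\beta m^{-d}.\tag{9}$$

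In this section $z$ is uniform on $\mathcal X$. Under $\mathbb P_0$ the objective is zero, so the run is independent of $z$. All conditioning on the past includes $z$ and the algorithm's random seed.

**Lemma 8.** *If a $T$-batch algorithm finds $(g,h)$, then $a\ge1/2$ and $a\ge\frac1{256}\log^{(T)}m$.*

*Proof.* Let $\mathbb P_1$ be the joint law of $z$ and the run on $f_z=hg(\cdot-z)$. Let $L_t$ be its likelihood ratio against $\mathbb P_0$ after $t$ batches, and put

$$I_t=\sigma^{-2}\sum_{x\text{ in batch }t}f_z(x)^2.$$

This quantity is determined before batch $t$ is observed, and $\mathbb E_0[(L_t/L_{t-1})^2\mid\text{past}]=e^{I_t}$. Integrating over $z$ and using (9) gives $\mathbb E_0\sum_tI_t\le2a$.

Let $\mathcal W$ be the event in (8). Then $\mathbb P_0(\mathcal W)\le2/m\le1/8$ and $\mathbb P_1(\mathcal W)\ge2/3$. Since $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le a$, Pinsker's inequality gives $a\ge1/2$.

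Define thresholds by

$$S_0=0,\qquad A_t=32\cdot4^ta\,e^{S_{t-1}},\qquad S_t=S_{t-1}+A_t.$$

Let $\mathcal G_t$ be the event that $I_s\le A_s$ for all $s\le t$. Induction gives $\mathbb E_0[L_t^2\mathbf 1_{\mathcal G_t}]\le e^{S_t}$. The event $\mathcal G_{t-1}\setminus\mathcal G_t$ is determined after $t-1$ batches. By Cauchy–Schwarz and Markov's inequality,

$$\mathbb P_1(\mathcal G_{t-1}\setminus\mathcal G_t)\le\big(e^{S_{t-1}}\,2a/A_t\big)^{1/2}=2^{-t}/4.$$

Summing, and applying Cauchy–Schwarz to $\mathcal W\cap\mathcal G_T$, gives

$$2/3\le\mathbb P_1(\mathcal W)\le1/4+\big(2e^{S_T}/m\big)^{1/2}.$$

Thus $e^{S_T}\ge m/12$. Since $S_T\ge S_1\ge64$, it follows that $e^{2S_T}\ge m$.

For $t\ge2$ we have $A_t\le4S_{t-1}e^{S_{t-1}}$, so $2S_t\le10S_{t-1}e^{S_{t-1}}\le e^{2S_{t-1}}$. Taking $T$ logarithms gives $\log^{(T)}m\le2S_1=256a$. ∎

**Lemma 9.** *Let $J$ be a finite set of integers $j\ge4$. For each $j\in J$, let $g_j$ be a $2^j$-needle with height $h_j$ and strength $a_j$. If one fully sequential algorithm finds every $(g_j,h_j)$, then*

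$$\sum_{j\in J}\exp(-16\cdot3^d\,a_j)\le35.$$

*Proof.* We may assume that the algorithm makes exactly $N$ evaluations. Put $A=8\cdot3^d$. Call the prefix $x_1,\dots,x_i$ *light at $z$* if

$$\#\{l\le i:\|x_l-z\|_\infty\le s\}\le ANs^d\qquad\text{for every }s>0.$$

Let $\tau$ be the length of the longest light prefix. The event $\{\tau\ge i\}$ is determined before $y_i$ is observed.

*The stop is unlikely under $\mathbb P_0$.* Fix the whole design. If it is not light at $z$, then $z$ is the center of an open cube, of some half-side $s$, that contains more than $ANs^d$ design points. Any disjoint family of such cubes has $\sum s^d\le1/A$. By the Vitali covering lemma, these $z$ have Lebesgue measure at most $6^d/A$. This is the Hardy–Littlewood maximal inequality. It gives $\mathbb P_0(\tau<N)\le3^d/A=1/8$.

Hence the event

$$\mathcal F=\{\tau=N,\ \|\hat x-z\|_\infty>1/8\}$$

has $\mathbb P_0(\mathcal F)\ge3/4$.

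*Different scales are nearly uncorrelated before the stop.* Put $f_j=h_jg_j(\cdot-z)$ and

$$L_j=\exp\Big(\sigma^{-2}\sum_{i\le\tau}\big(f_j(x_i)y_i-\tfrac12f_j(x_i)^2\big)\Big).$$

Then $\mathbb E_0L_j=1$. For $j\le l$, lightness and (9) give the pathwise bound

$$\Gamma_{jl}:=\sigma^{-2}\sum_{i\le\tau}f_j(x_i)f_l(x_i)\le\frac{h_jh_l}{\sigma^2}\,\frac{2AN}{2^{ld}}\le A(a_j+a_l)\,2^{-|j-l|/2}.$$

The variable $L_jL_le^{-\Gamma_{jl}}$ is the stopped likelihood ratio for $f_j+f_l$, so it has mean one. Using $e^{\vartheta u}-1\le\vartheta e^u$ for $0\le\vartheta\le1$ and $u\ge0$, we obtain

$$\mathbb E_0[L_jL_l]-1\le2^{-|j-l|/2}e^{A(a_j+a_l)}.$$

*Mixing the scales.* Put $Z=\sum_je^{-2Aa_j}$, $p_j=e^{-2Aa_j}/Z$ and $\bar L=\sum_jp_jL_j$. Since $\sum_{i\in\mathbb Z}2^{-|i|/2}<6$,

$$\mathbb E_0(\bar L-1)^2\le\sum_{j,l}2^{-|j-l|/2}\,(p_je^{Aa_j})(p_le^{Aa_l})\le6\sum_jp_j^2e^{2Aa_j}=6/Z.$$

On $\mathcal F$, each $L_j$ is the full likelihood ratio. Since $2/2^j\le1/8$, inequality (8) gives $\mathbb E_0[L_j\mathbf 1_{\mathcal F}]\le1/3$. Therefore

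$$1/3\ge\mathbb E_0[\bar L\mathbf 1_{\mathcal F}]\ge3/4-\sqrt{6/Z},$$

and so $Z\le35$. ∎

### E Proof of Theorem 4

**(a)** Put $\lambda_j=N_T^*/H_j\ge1$ and $j_0=\lceil\log_2(3d)\rceil$. Since $\delta_j\le\sigma$, we have $N_T^*\ge2^{jd}$. Thus $j+j_0$ is admissible for every $j\in J$ once $N\ge CN_T^*$.

Suppose $T\ge2$. Start from the weights $w_l=1/(4l^2)$, and add $e^{-\lambda_j}/2$ to $w_{j+j_0}$ for each $j\in J$. By (4), the weights sum to at most $\pi^2/24+1/2<1$.

Let the pair $(k_i,\varepsilon_i)$ belong to scale $j$, and let $\|f\|_{k_i}\le1$. Lemma 2(a) gives $E_{2^{j+j_0}}(f)\le\varepsilon_i$. By (1) and (4),

$$\log^{(T)}2^{j+j_0}+\log(1/w_{j+j_0})\le C\lambda_j.$$

Theorem 3 at scale $j+j_0$ now bounds the regret by $C(\varepsilon_i+\delta_j)\le2C\varepsilon_i$.

For $T=1$ and a single pair, recommend a maximizer of $\hat f_{2^{j+j_0}}$. Lemma 1 and Lemma 7 with $q=1$ give the same bound.

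**(b)** Let $D$ be the least power of two with $D\ge48d^3$, and set $m_0=16D$. For $j\in J$, choose a pair $(k_i,\varepsilon_i)$ at scale $j$ with $\varepsilon_i=\delta_j$. Its resolution exceeds $2^{j-1}$, so $e_{k_i}(2^{j-1})>\delta_j$.

Lemma 2(b) gives a $(2^j/D)$-needle $g_j$ such that all translates of $h_jg_j$ lie in the unit ball of $k_i$. Here $h_j=c_1\delta_j$ for some $c_1=c_1(d)\le1$. An algorithm with regret at most $c_1\varepsilon_i/4$ for every $i$ finds all these needles. Their strengths are

$$a_j=c_1^2D^dN/H_j.$$

Lemma 8 and (1) give $N/H_j\ge c\log^{(T)}2^j$. Lemma 9 gives $\sum_je^{-CN/H_j}\le35$. Since every $N/H_j\ge c$, increasing $C$ reduces this sum to at most one. So a constant multiple of $N$ satisfies (4), and $N\ge cN_T^*$. ∎

### F Proof of Theorem 5

**Lower bound.** Take the needle $(g,h)$ from Section E. It is an $m'$-needle with $m'\ge16$ and $m'\asymp m$, and $h=c_1\varepsilon\le\sigma$. Suppose the algorithm finds it. Lemma 8 gives $a\ge1/2$. Now take $z$ uniform on $[-1/2,1/2]^d$, and define $f_z$, $\mathbb P_0$ and $\mathbb P_1$ as before.

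Fewer than $N$ points have covering radius at least $cN^{-1/d}$, in either distance. The DE points are therefore pairwise $cN^{-1/d}$ apart in the distance used, whatever the first points of the batches are.

On $[-3/4,3/4]^d$ the two distances are comparable. So any cube of half-side $s$ contains at most $C(1+Ns^d)$ DE points from this region. Outside the region, $g(x-z)\le(4/m')^{2d}$. By (9), every run satisfies

$$\sigma^{-2}\sum_{\text{DE points}}f_z(x_i)^2\le C\,\frac{h^2}{\sigma^2}\Big(1+\frac N{m'^d}\Big)\le Ca.$$

The same sum over the $N/B$ first points has $\mathbb P_0$-mean at most $2^{d+1}a/B$, again by (9). Stop just before an observation would take this second sum above $a$. The stop occurs with $\mathbb P_0$-probability at most $2^{d+1}/B$, and the stopped likelihood ratio has second moment at most $e^{Ca}$.

Consider the event that the run is stopped, or that it finishes with $\|\hat x-z\|_\infty\le2/m'$. This event is determined by $z$ and the stopped run. By (8) and Cauchy–Schwarz,

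$$4/9\le e^{Ca}\big(2^{d+1}/B+4/m'\big).$$

Together with $a\ge1/2$, this gives $a\ge c\log^{(1)}\min(B,m)$. Hence $N\ge cN_B$.

**Upper bound.** In the first $\lceil N/(2B)\rceil$ batches, choose the first point by (2) as well. This supplies the data for Lemma 1. Let $j=\lceil\log_2(3dm)\rceil$, which is admissible since $N\ge Cm^d$.

If $B>2^{j/2}$, recommend a maximizer of $\hat f_{2^j}$. Lemmas 1, 2(a) and 7 bound the regret by $C\varepsilon+C\sigma\sqrt{m^d\log m/N}\le C\varepsilon$.

If $B\le2^{j/2}$, run the remaining steps of Algorithm 1 on the single list $j$, with $w_j=1/B$ and no limit on $T$. Inequality (6) still holds, so the proof of Theorem 3 applies. The replications number at most $N/(2B)$, and they fit into the first positions of the remaining batches. The regret is at most $C\varepsilon+C\sigma\sqrt{m^d(1+\log B)/N}\le C\varepsilon$. ∎

### G Proofs of Table 1 and Corollary 6

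In this section, constants may depend on the parameters named in Section 3.

**Table 1.** The Matérn density satisfies $S(\omega)\asymp(1+\|\omega\|)^{-2\nu-d}$. The region $\|\omega\|>m$ contributes order $m^{-2\nu}$ to $e_k(m)^2$. For $m\ge\nu+1$, the rest contributes at most

$$Cm^{-2m}\int_0^ms^{2m-2\nu-1}\,ds\le Cm^{-2\nu}.$$

Thus $e_{k_\nu}(m)\asymp m^{-\nu}$, uniformly over $\nu\in[\nu_1,\nu_2]$.

For the SE kernel, Gaussian moments give $e_k(m)^2\le(C/m)^m$, and the region $\|\omega\|\ge1$ gives $e_k(m)^2\ge cm^{-2m}$. For the rational quadratic kernel, the spectral mass outside radius $s$ is $e^{-\Theta(s)}$. Splitting the integral at $m/2$ gives $e_k(m)=e^{-\Theta(m)}$.

These estimates give the resolutions in the table. Substituting them into (5) and solving for $\varepsilon$ gives the regrets. Inequality (1) makes the comparisons uniform in $T$.

**Corollary 6.** Put $s=N/\log\log N$ and $j(\nu)=\lfloor(\log_2s)/(2\nu+d)\rfloor$. For large $N$, this scale is admissible and at least 4. Part (a) follows from (3) and Lemma 2(a), with $m=2^{j(\nu)}$.

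For (b), put $h_\nu=c_2\rho_N(\nu)\le c_22^{-\nu j(\nu)}$. If $c_2$ is small, Lemma 2(b) gives a $2^{j(\nu)}$-needle whose translates, at height $h_\nu$, lie in the unit ball of $k_\nu$. Its strength satisfies

$$a_\nu\le2^dc_2^2\sigma^{-2}\log\log N.$$

Decrease $c_2$ so that $16\cdot3^da_\nu\le\frac12\log\log N$.

Call $\nu$ exceptional if $r(\mathcal A,k_\nu)\le h_\nu/4$. Choose one exceptional $\nu$ for each value of $j(\nu)$ that has one. The algorithm finds all the corresponding needles, so Lemma 9 shows that there are at most $35\sqrt{\log N}$ such values.

Each value of $j(\nu)$ corresponds to an interval of $\nu$ of length at most $C/\log N$. The exceptional $\nu$ therefore lie in a set of measure at most $C/\sqrt{\log N}$. ∎
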